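# LEARNING CUBES AND INTERSECTIONS OF HALFSPACES UNDER THE NORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an algorithm that PAC learns an intersection of up to $n$ halfspaces or slabs in $\mathbf R^n$, in particular a parallelepiped, under any unknown normal distribution. Its running time is polynomial in $n$, the inverse error and the condition number of the normals. It therefore runs in polynomial time on any such target after a small random perturbation of the normals. Earlier general algorithms take time superpolynomial in the number of halfspaces.

This follows from a theorem about linear transformations of dependent variables. Let $x$ have density proportional to $e^{V(x)}$ on a cube, where $V$ is an unknown polynomial of bounded degree with polynomially bounded coefficients. From samples of $y=Ax+b$ we recover, in polynomial time, both $V$ and every facet on which the distribution has non-negligible weight. The coordinates of $x$ may be strongly correlated, and $V$ need not be concave. This answers a question of Frieze, Jerrum and Kannan. The same algorithm finds the influential units of a network that applies an arbitrary monotone function to $n$ threshold units.

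The main step is to show that moments of bounded order determine, by linear algebra, which low degree vector fields are tangent to all the facets. We then find the facets by looking along a random line for points where these fields fail to span.

## 1. Introduction

Intersections of $k$ halfspaces are among the simplest concepts for which no polynomial time learning algorithm is known. Under arbitrary distributions, even the bound $2^{\sqrt n(\log n)^{O(k)}}$ is recent [1]. Much work has therefore concentrated on particular distributions, above all the normal.

Blum and Kannan [4] treated constant $k$ under the uniform distribution on a ball. For the normal distribution, Klivans, O'Donnell and Servedio [15] reach error $\varepsilon$ in time $n^{O(\log k/\varepsilon^2)}$, and Vempala [23] in time $\mathrm{poly}(n)(k/\varepsilon)^{O(k)}$. Diakonikolas, Kane and Ma [8] obtain $\mathrm{poly}(n)2^{\mathrm{polylog}(k/\varepsilon)}$ under log-concave distributions. None of these bounds is polynomial in $k$. Polynomial bounds are known for *sums* of functions of single linear forms, under a conditioning or positivity hypothesis [13, 7]. There each moment tensor is a sum of $k$ rank one terms, and an intersection has no such expansion.

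Frieze, Jerrum and Kannan [10] learned a parallelepiped, which has $2n$ facets, from uniform samples. Their method uses the 4-way independence of the hidden coordinates. They asked whether independence could be replaced by the hypothesis that the joint law lies in a known class such as the normal, and whether cubes can be learned under non-uniform distributions.

Later algorithms retain independence [11] or reduce to it [2]. The relaxations studied in [20, 21] still require uncorrelated coordinates. The question has also arisen in the study of normal distributions truncated to an unknown set [16]. There Lee, Mehrotra and Zampetakis [18] obtain polynomial time when the set is a single halfspace or a box with known axes.

We solve the problem for parallelepipeds with unknown axes, in time polynomial in all parameters, one of which is a condition number. The bounds of [15, 23, 8] need no condition number and allow $k>n$. We do not obtain a polynomial bound in that generality.

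Two ingredients have antecedents. Integration by parts has been used to recover a density and its discontinuities from moments [3, 17, 6]. Those methods look for one polynomial that vanishes on the whole boundary. For a cube this polynomial has degree $2n$, and the resulting linear system has exponential size. We use instead vector fields tangent to the boundary, which are Saito's logarithmic fields [22]. Such fields appear in score matching when the boundary is known [12], and finding a hidden basis from infinitesimal symmetries is in the spirit of Kayal [14].

The new ingredient is identity (2) below. It supplies a polynomial of *bounded* degree that tests one facet and is blind to all the others.

Section 2 makes a preliminary change of coordinates. Section 3 contains the theorems, the identity and the algorithm, and Section 4 the analysis.

## 2. Normalizing by Second Moments

Fix integers $d,s\ge1$, and let $M\ge\max(n,2)$ be a parameter. We write $X\lesssim Y$ if $X\le M^CY$ for some $C$ depending only on $d$ and $s$. For a polynomial $P$, or a tuple of polynomials, $\|P\|$ is the Euclidean norm of the coefficients. In all estimates, degrees are bounded in terms of $d$ and $s$. Thus $\|PP'\|\lesssim\|P\|\,\|P'\|$ and $\|\partial_iP\|\lesssim\|P\|$.

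Call an affine map $x\mapsto Lx+c$ *tame* if $\|L\|,\|L^{-1}\|,|c|\lesssim1$.

**Lemma 1** *(a) A tame substitution changes $\|P\|$ by a factor $\lesssim 1$ in either direction.*

*(b) If $B\subseteq[-M,M]^n$ is an axis-parallel box with all sides $\gtrsim1$, then the mean of $P^2$ over $B$ is $\gtrsim\|P\|^2$.*

**Proof** See Appendix.

As in [10], second moments remove all dependence on the unknown matrix.

**Lemma 2** *Suppose that $E|x|^4\lesssim1$ and that $\mathrm{Var}(v\cdot x)\gtrsim1$ for all unit vectors $v$. Let $y=Ax+b$ with $A$ nonsingular. From $M^{O(1)}$ samples of $y$ we can compute an affine function $z$ of $y$ such that, with probability at least $1-1/(3M)$, the map $x\mapsto z$ is tame.*

**Proof** See Appendix.

## 3. Main Results

We observe independent samples of
$$y=Ax+b,$$
where $A$ is nonsingular. The matrix $A$, the vector $b$ and the law of $x$ are unknown. We assume the following about $x$.

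**Assumption 1** The density of $x$ is $g(x)e^{V(x)}$, where $V$ is a polynomial of degree at most $d$ with coefficients in $[-M,M]$.

**Assumption 2** For each $i$ there is a set $T_i\subset[-M/2,M/2]$ of at most $s$ thresholds, possibly empty, any two of which differ by at least $1/M$. The hyperplanes $\{x_i=t\}$ with $t\in T_i$ are the *walls*. The function $g\ge0$ is constant on each cell cut out by the walls. Its jump across a wall $H=\{x_i=t\}$,
$$J_H=g|_{x_i=t+}-g|_{x_i=t-},$$
is either nonnegative on all of $H$ or nonpositive on all of $H$. We write $\mathrm{sgn}(H)=\pm1$ accordingly.

**Assumption 3** $E\,e^{2|x|/M}\le2$.

Assumption 2 holds with $s=2$ when $g$ is a multiple of the indicator of $[-1,1]^n$. It holds with $s=1$ when $g$ is a *unate* function of the signs of the $x_i-t_i$, that is, one that is nondecreasing or nonincreasing in each sign. Assumption 3 gives $E|x|^l\lesssim1$ for bounded $l$, and $\Pr(|x|\le M)\ge1/2$.

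Let $\nu_H$ be the measure on $H$ with density $|J_H|e^V$. The *weight* of $H$ is $\nu_H([-M,M]^n)$. A hyperplane is *$\varepsilon$-close* to $H$ if in the $x$ coordinates it has an equation $x_i-t+e(x)=0$, where $e$ is affine and $\|e\|\le\varepsilon$. Throughout, $0<\varepsilon\le1/2$, and time is counted in real arithmetic operations.

**Theorem 1** *Under Assumptions 1–3 there is an algorithm which, given $d,s,M,\varepsilon$, uses $(M/\varepsilon)^{C(d,s)}$ samples and time, and outputs a list of hyperplanes and a polynomial $W$. With probability at least $1-\varepsilon$:*

*(a) the hyperplanes are $\varepsilon$-close to distinct walls;*

*(b) every wall of weight at least $\varepsilon$ is among these walls;*

*(c) in the $x$ coordinates, $W-V$ is a constant plus a polynomial of norm at most $\varepsilon$.*

Suppose that $x$ lives on $[-1,1]^n$ and that all $2n$ facets have weight at least $\varepsilon$. Then the list describes the whole parallelepiped, and so gives $b$ and the columns of $A$ up to order and sign. The uniform distribution is the case $V=0$, where each weight is $1/2$.

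Now let $y$ have an unknown nonsingular normal distribution, and let $a_1,\dots,a_k$ be linearly independent. Suppose we are given a number $\Delta>0$ such that
$$\mathrm{Var}(a_i\cdot y\mid a_j\cdot y,\ j\ne i)\ \ge\ \Delta^2\,\mathrm{Var}(a_i\cdot y)\qquad\text{for all } i .$$
If $y$ is standard normal and the $a_i$ are unit vectors, this says that each $a_i$ is at distance at least $\Delta$ from the span of the others.

**Theorem 2** *Let $K=\{y:\alpha_i\le a_i\cdot y\le\beta_i,\ 1\le i\le k\}$, where $k\le n$ and the bounds may be infinite. Suppose $\Pr(K)\ge\varepsilon$. From positive examples alone, in time $\mathrm{poly}(n,1/\Delta,1/\varepsilon)$ and with probability at least $1-\varepsilon$, we can find*

*(a) an intersection $\hat K$ of no more halfspaces than define $K$, such that $\Pr(K\triangle\hat K)\le\varepsilon$;*

*(b) a normal distribution within total variation distance $\varepsilon$ of that of $y$.*

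With labelled examples the hypothesis on $\Pr(K)$ is not needed for (a): if positive examples are rare, output the empty set. There is no hypothesis on the weights of the facets.

**Corollary** *Let $y$ be standard normal and $0<\sigma\le1$. Let $a_i=a_i^0+\sigma w_i$ for $i\le k\le n$, where the $a_i^0$ are arbitrary unit vectors and the $w_i$ are independent standard normal vectors. With probability at least $1-\varepsilon$ over the $w_i$, every $K$ with these normals is PAC learned in time $\mathrm{poly}(n,1/\sigma,1/\varepsilon)$.*

Next consider threshold units $\theta_i(y)=\mathbf 1[a_i\cdot y\ge t_i]$, scaled so that $\mathrm{Var}(a_i\cdot y)=1$, and a unate function $F:\{0,1\}^k\to\{0,1\}$. The *influence* of unit $i$ is the density of $a_i\cdot y$ at $t_i$, multiplied by the probability, given $a_i\cdot y=t_i$, that flipping $\theta_i$ changes $F$.

**Theorem 3** *Let $f=F(\theta_1,\dots,\theta_k)$ with $\Pr(f=1)\ge\varepsilon$. From labelled examples, in time $\mathrm{poly}(n,1/\Delta,1/\varepsilon)$ and with probability at least $1-\varepsilon$, we can find halfspaces with the following properties. Each agrees with a different unit, or with its complement, up to error $\varepsilon$. Every unit of influence at least $\varepsilon$ is represented. Some function of the halfspaces agrees with $f$ up to error $\varepsilon$.*

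*If $F$ is a linear threshold function and all influences are at least $\varepsilon$, we can also find a two-layer threshold network with error at most $\varepsilon$.*

These three consequences of Theorem 1 are derived in the Appendix.

We first explain the method without regard to sampling error. Put $m=s+d-1$. A *pair* $\pi=(\Phi,h)$ consists of a polynomial vector field $\Phi$ of degree at most $s$ and a polynomial $h$ of degree at most $m$. Define
$$u_\pi(\phi)=E[\Phi\cdot\nabla\phi+h\phi],\qquad r_\pi=h-\operatorname{div}\Phi-\Phi\cdot\nabla V .$$
For a polynomial $\phi$, the number $u_\pi(\phi)$ is a combination of moments and is linear in $\pi$. The polynomial $r_\pi$ has degree at most $m$.

For a wall $H=\{x_i=t\}$, write $\Phi_H=\Phi_i$ for the component of $\Phi$ across $H$, and set
$$\omega_H=(x_i-t)^{m+1}\prod_{t'\in T_i\setminus\{t\}}\Big(\frac{x_i-t'}{t-t'}\Big)^{m+2},$$
$$\mathcal T_H\psi=e^{-V}\partial_i^{m+1}\big(\omega_H\psi e^V\big)=(\partial_i+\partial_iV)^{m+1}(\omega_H\psi).$$
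The operator $\mathcal T_H$ takes polynomials to polynomials, and $\|\mathcal T_H\psi\|\lesssim\|\psi\|$. If $\deg\psi\le s$, then $\mathcal T_H\psi$ has degree at most
$$D=s(m+3)-1+(m+1)(d-1).$$

**Lemma 3** *For every pair $\pi$, every wall $H$ and all polynomials $\phi,\psi$,*
$$u_\pi(\phi)=E[r_\pi\phi]-\sum_{H'}\mathrm{sgn}(H')\int\Phi_{H'}\,\phi\,d\nu_{H'},\tag{1}$$
$$u_\pi(\mathcal T_H\psi)=-(m+1)!\;\mathrm{sgn}(H)\int\Phi_H\,\psi\,d\nu_H.\tag{2}$$
*Moreover $\int(1+|x|^2)^m\,d\nu_H\lesssim1$.*

**Proof** First let $\phi$ and $\psi$ be smooth with compact support. We have
$$(\Phi\cdot\nabla\phi+h\phi)e^V=\operatorname{div}(\Phi\phi e^V)+r_\pi\phi e^V .$$
Multiply by $g$ and apply the divergence theorem in each cell. This gives (1).

Now take $\phi=\mathcal T_H\psi$ in (1), so that $\phi e^V=\partial_i^{m+1}Y$ with $Y=\omega_H\psi e^V$. On a line parallel to the $i$th axis, $Y$ and its first $m$ derivatives vanish at every point of $T_i$. Suppose that $P$ is a polynomial in $x_i$ of degree at most $m$ on each component of $\mathbf R\setminus T_i$. Integrating by parts $m+1$ times on each component produces no boundary terms, and so
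$$\int P\,\partial_i^{m+1}Y\,dx_i=0 .$$

We examine the terms of (1) in turn.

* The first term vanishes: take $P=g\,r_\pi$.
* A wall $H'=\{x_j=t'\}$ with $j\ne i$ is a union of lines parallel to the $i$th axis. Its term vanishes: take $P=J_{H'}\Phi_j$.
* On a wall $\{x_i=t'\}$ with $t'\ne t$ we have $\partial_i^{m+1}Y=0$, since $\omega_H$ has a zero of order $m+2$ there.
* On $H$ we have $\partial_i^{m+1}Y=(m+1)!\,\psi e^V$.

This gives (2).

To pass to polynomials, multiply $\phi$ or $\psi$ by $\chi(x/R)$ and let $R\to\infty$. Here $\chi$ is smooth with compact support, $0\le\chi\le1$, and $\chi=1$ near the origin. All expectations converge, because the integrands are dominated by a fixed polynomial.

Apply this first in (2), with $\Phi=e_i$, $h=0$ and $\psi=(1+|x|^2)^l$. Fatou's lemma gives $\int\psi\,d\nu_H\le|E\,\partial_i\mathcal T_H\psi|$. This is finite for every $l$, and is $\lesssim1$ for $l=m$. Dominated convergence now applies to all the wall integrals in (1) and (2). $\square$

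Put $\psi=\Phi_H$ in (2). If $u_\pi$ vanishes on polynomials of degree at most $D$, then $\int\Phi_H^2\,d\nu_H=0$. So $\Phi$ is tangent to every wall of positive weight. The test polynomial depends on the unknown wall and on $V$, but we never have to construct it, because we test against all polynomials of its degree.

In the other direction, let $q_j=\prod_{t\in T_j}(x_j-t)$. By (1), the pairs
$$\pi_j=\big(q_je_j,\ \partial_jq_j+q_j\partial_jV\big),\qquad 1\le j\le n,\tag{3}$$
satisfy $u_{\pi_j}=0$. Their fields span $\mathbf R^n$ at every point off the walls. So the solutions of one linear system span everything off the walls, while at a typical point of a wall of positive weight they span exactly its tangent space.

**Invisible walls**

The part played in [10] by exceptional variables is played here by walls of small weight. A wall of weight zero leaves no trace in the distribution. Weights may occur at all scales, so the linear system need not have a gap in its singular values. We therefore work with an ellipsoid of approximate solutions in place of a null space.

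The sign condition in Assumption 2 is also needed by any method based on moments of bounded order. If $g$ is proportional to $1+\prod_i\mathrm{sign}(x_i)$ and $V=-|x|^2/2$, then all moments of order less than $n$ are those of the standard normal.

**Handling errors and locating the walls**

Increasing $M$ preserves the assumptions and does not decrease any weight. So we assume from now on that $M\ge1/\varepsilon$. Let $\tau=M^{-C_0}$, where $C_0=C_0(d,s)$ is sufficiently large. The constants hidden in $\lesssim$ will not depend on $C_0$.

**SCAN**

**Step 0** Compute the coordinates $z$ of Lemma 2. The remaining steps are carried out in these coordinates.

**Step 1** Let $U$ be the matrix taking the coefficients of a pair $\pi$ to the vector $(u_\pi(z^\alpha))_{|\alpha|\le D}$. Compute its empirical version $\hat U$ from $\lceil\tau^{-3}\rceil$ fresh samples. Put
$$Q=I+\tau^{-2}\hat U^T\hat U,\qquad G(z)=\Lambda_zQ^{-1}\Lambda_z^T,$$
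where $\Lambda_z$ is the matrix taking $\pi=(\Phi,h)$ to $\Phi(z)$.

**Step 2** Draw independent standard normal vectors $z_0,z_1$. Run through the multiples $\lambda$ of $\tau$ in $[-1/\tau,1/\tau]$, and put $z=z_0+\lambda z_1$. Call $\lambda$ a *hit* if some unit vector $\xi$ satisfies
$$\xi^TG(z)\xi\le\tau^{1/2}.$$
At a hit, output the hyperplane through $z$ with normal $\xi$, unless an earlier hit lies within $\tau^{1/8}$ of $\lambda$.

**Step 3** Output a polynomial $W$ of degree at most $d$ that minimizes
$$\sum\|h-\operatorname{div}\Phi-\Phi\cdot\nabla W\|^2,$$
where the sum is over the columns $(\Phi,h)$ of $Q^{-1/2}$.

**Remark 1:** Step 2 is a sequence of least eigenvalue computations, and Step 3 is a least squares problem. All matrices have size $n^{O(1)}$, so the time is $M^{O(1)}$. The inequalities below have polynomial slack, so it is enough to compute eigenvectors and square roots approximately.

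**Remark 2:** Only moments of order at most $D+m$ are used. Under the normal distribution this order is 9 for halfspaces and 18 for slabs, however many there are.

## 4. Correctness of the Algorithm

We begin by showing that a polynomial which is small on average has small coefficients.

**Lemma 4** *For every polynomial $P$ of bounded degree, $\|P\|^2\lesssim E\,P(x)^2$. If a wall $H$ has weight at least $1/M$, then also $\|P|_H\|^2\lesssim\int P^2d\nu_H$.*

**Proof** See Appendix.

Taking $P$ affine shows that Lemma 2 applies. We assume from now on that Step 0 succeeds, so that $z=Lx+c$ is tame. A field $\Phi$ in the $x$ coordinates becomes $L\Phi$ in the $z$ coordinates. With this convention $u_\pi$ and $r_\pi$ do not depend on the coordinates. By Lemma 1, neither does any norm estimate stated with $\lesssim$.

Let $\mathcal E=\{\pi:\pi^TQ\pi\le1\}$. In the $z$ coordinates,
$$\big(\xi^TG(z)\xi\big)^{1/2}=\max_{\pi\in\mathcal E}|\xi\cdot\Phi(z)|.\tag{4}$$

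**Lemma 5** *With probability at least $1-1/(3M)$:*

*(a) every $\pi\in\mathcal E$ satisfies $\|\pi\|\lesssim1$, and $|u_\pi(\phi)|\lesssim\tau\|\phi\|$ whenever $\deg\phi\le D$;*

*(b) there is $\kappa\gtrsim1$ such that $\kappa\pi_j\in\mathcal E$ for each of the pairs (3).*

**Proof** The matrix $\hat U$ has $\lesssim1$ entries. Each is unbiased and has variance $\lesssim\tau^3$. By Chebyshev's inequality, $\|\hat U-U\|\le\tau$ except with probability $\lesssim\tau$.

If $\pi\in\mathcal E$, then in the $z$ coordinates $\|\pi\|\le1$ and $\|\hat U\pi\|\le\tau$. Hence $\|U\pi\|\le2\tau$, which gives (a). Since $U\pi_j=0$, we have $\pi_j^TQ\pi_j\le2\|\pi_j\|^2\lesssim1$, which gives (b). $\square$

We assume these conclusions in what follows.

**Lemma 6** *If $\pi\in\mathcal E$, then $\int\Phi_H^2\,d\nu_H\lesssim\tau$ for every wall $H$, and $\|r_\pi\|\lesssim\tau^{1/4}$.*

**Proof** The first claim follows from (2) with $\psi=\Phi_H$ and Lemma 5(a). For the second, take $\phi=r_\pi$ in (1), noting that $m\le D$. By Cauchy–Schwarz and the last assertion of Lemma 3,
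$$E\,r_\pi^2\ \le\ |u_\pi(r_\pi)|+\sum_H\Big(\int\Phi_H^2\,d\nu_H\Big)^{1/2}\Big(\int r_\pi^2\,d\nu_H\Big)^{1/2}\ \lesssim\ \tau^{1/2}.$$
Now apply Lemma 4. $\square$

We can now say where $G$ is nearly singular.

**Lemma 7** *Let $z=Lx+c$ be any point.*

*(a) For every vector $\xi$, with $\zeta=L^T\xi$,*
$$\big(\xi^TG(z)\xi\big)^{1/2}\gtrsim\max_j|\zeta_j\,q_j(x_j)|.$$

*(b) Suppose $|x|\lesssim1$. If $H=\{x_i=t\}$ has weight at least $1/M$ and $\xi$ is its unit normal in the $z$ coordinates, then*
$$\big(\xi^TG(z)\xi\big)^{1/2}\lesssim\tau^{1/2}+|x_i-t|.$$

**Proof** For (a), substitute $\kappa\pi_j$ in (4).

For (b), let $\pi\in\mathcal E$. The quantity maximized in (4) equals $|\Phi_H(x)|/|L^{-T}e_i|$, which is $\lesssim|\Phi_H(x)|$. Lemmas 4 and 6 show that the restriction of $\Phi_H$ to $H$ has norm $\lesssim\tau^{1/2}$. So $|\Phi_H|\lesssim\tau^{1/2}$ at the projection of $x$ onto $H$. The gradient of $\Phi_H$ is $\lesssim1$ between that point and $x$. $\square$

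Next we check that the line of Step 2 meets the walls one at a time.

**Lemma 8** *With probability at least $1-1/(3M)$, the line of Step 2 has the form $x(\lambda)=v+\lambda v'$, where $|v|,|v'|\lesssim1$ and $|v'_j|\gtrsim1$ for all $j$, and the following holds. It crosses each wall $H$ at a parameter $\lambda_H$ with $|\lambda_H|\lesssim1$, and $|\lambda_H-\lambda_{H'}|\gtrsim1$ whenever $H\ne H'$.*

**Proof** See Appendix.

On this event there is $\rho\gtrsim1$, with $\rho\le 1$, such that no point of the line is within distance $\rho$ of two walls.

**Lemma 9** *The output of Step 2 satisfies (a) and (b) of Theorem 1.*

**Proof** Let $\lambda$ be a hit with vector $\xi$. Put $x=x(\lambda)$ and $\zeta=L^T\xi$. By Lemma 7(a),
$$|\zeta_j\,q_j(x_j)|\lesssim\tau^{1/4}\qquad\text{for all } j.\tag{5}$$

Choose $i$ to maximize $|\zeta_i|$. Then $|\zeta_i|\gtrsim1$, and so $|q_i(x_i)|\lesssim\tau^{1/4}$. In particular $T_i$ is not empty. Let $t$ be the threshold in $T_i$ nearest to $x_i$. The other factors of $q_i(x_i)$ are at least $1/(2M)$ in absolute value, so $|x_i-t|\lesssim\tau^{1/4}$. With $H=\{x_i=t\}$, it follows that $|\lambda-\lambda_H|\lesssim\tau^{1/4}$ and that $|x|\lesssim1$.

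The point $x$ is within $\rho$ of $H$, and hence of no other wall. Thus $|q_j(x_j)|\ge\rho^s$ for $j\ne i$, and (5) gives $|\zeta_j|\lesssim\tau^{1/4}$. In a variable $x'$, the hyperplane of this hit is $\zeta\cdot(x'-x)=0$, or
$$(x_i'-t)+(t-x_i)+\sum_{j\ne i}\frac{\zeta_j}{\zeta_i}(x_j'-x_j)=0 .$$
The terms after the first have total norm $\lesssim\tau^{1/4}$. So the hyperplane is $\varepsilon$-close to $H$ when $C_0$ is large.

Hits belonging to the same wall differ by $\lesssim\tau^{1/4}$, and hits belonging to different walls differ by $\gtrsim1$. The cutoff $\tau^{1/8}$ lies between these, so exactly one hyperplane is output for each wall that has a hit.

Finally, let $H$ have weight at least $\varepsilon\ge1/M$. Some grid value $\lambda$ is within $\tau$ of $\lambda_H$. By Lemma 7(b), the least eigenvalue of $G$ there is $\lesssim\tau$, and hence at most $\tau^{1/2}$. So $\lambda$ is a hit, and by Lemma 8 it belongs to $H$. $\square$

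**Lemma 10** *The output of Step 3 satisfies (c) of Theorem 1.*

**Proof** The $\lesssim1$ columns of $Q^{-1/2}$ lie in $\mathcal E$. By Lemma 6 the objective is $\lesssim\tau^{1/2}$ at $V$, and therefore also at the minimizer $W$. Every member of $\mathcal E$ is a combination of the columns with a coefficient vector of norm at most 1. Hence
$$\|h-\operatorname{div}\Phi-\Phi\cdot\nabla W\|\lesssim\tau^{1/4}\qquad\text{for all }(\Phi,h)\in\mathcal E.$$
For $\kappa\pi_j$ this says that $\|q_j\,\partial_j(V-W)\|\lesssim\tau^{1/4}$. The polynomial $q_j$ is monic in $x_j$, with coefficients $\lesssim1$. Long division by $q_j$ takes boundedly many steps and gives $\|\partial_j(V-W)\|\lesssim\tau^{1/4}$. This holds for every $j$, and (c) follows. $\square$

The events of Lemmas 2, 5 and 8 fail with total probability at most $1/M\le\varepsilon$. This proves Theorem 1.

## 5. Conclusion and Open Problems

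The main remaining question is whether the dependence on $\Delta$ in Theorem 2 can be removed. That would give a polynomial time algorithm for all polyhedra under the normal distribution, including those with more than $n$ facet directions. To see this, append a dummy coordinate for each halfspace, and tilt its normal towards that coordinate by an exponentially small amount. Our method stops short of this case, because many walls in general position need not have any common tangent fields of bounded degree.

We do not know whether the hypothesis on influences can be dropped from the last part of Theorem 3. The units that we find nearly determine $f$, but we have not shown that they do so through a threshold function.

The exponents in our bounds are large, and we have made no attempt to reduce them.

## Appendix

**Proof of Lemma 1** There are $\lesssim1$ monomials of bounded degree, and a tame substitution turns each into a polynomial of norm $\lesssim1$. The inverse of a tame map is tame. This proves (a).

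For (b), we may assume by (a) that $B=[-1,1]^n$. Products of normalized Legendre polynomials form an orthonormal basis for the uniform probability measure on $B$. There are $\lesssim1$ of them of bounded degree, and each has bounded coefficient norm. Expand $P$ in this basis and apply Cauchy–Schwarz. $\square$

**Proof of Lemma 2** Let $\bar x,\bar y$ be the sample means and $S_x,S_y$ the sample covariance matrices. By Chebyshev's inequality, $M^{O(1)}$ samples ensure, with the stated probability, that $|\bar x|\lesssim1$ and that $\|S_x-\mathrm{Cov}(x)\|$ is at most half the least eigenvalue of $\mathrm{Cov}(x)$. Then $\|S_x\|,\|S_x^{-1}\|\lesssim1$.

Put $z=S_y^{-1/2}(y-\bar y)$. Since $S_y=AS_xA^T$, the matrix $O=S_y^{-1/2}AS_x^{1/2}$ is orthogonal. So $z=OS_x^{-1/2}(x-\bar x)$ is tame. $\square$

**Proof of Lemma 4** Let $\Gamma\ge1$, with $\Gamma\lesssim1$, bound $|\nabla V|$ on $[-M,M]^n$, and put $\ell=1/(2nM\Gamma)$. Consecutive points of $T_i\cup\{-M,M\}$ are at least $1/M$ apart. Cut each interval between them into pieces of length between $\ell$ and $2\ell$. This partitions $[-M,M]^n$ into boxes of diameter at most $1/\Gamma$.

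On each box, $g$ is constant and $V$ varies by at most 1. So the conditional density on any box of positive mass is at least $1/e$ times the uniform density. By Lemma 1(b), the conditional mean of $P^2$ is $\gtrsim\|P\|^2$. The boxes have total mass at least $1/2$, which proves the first claim.

For the second, use the induced partition of $H\cap[-M,M]^n$. The jump $J_H$ is constant on each of its boxes, and their total mass is the weight of $H$. $\square$

**Proof of Lemma 8** The vectors $v=L^{-1}(z_0-c)$ and $v'=L^{-1}z_1$ are independent and normal. Their means have norm $\lesssim1$, and the eigenvalues of their covariance matrices are both $\lesssim1$ and $\gtrsim1$. Markov's inequality and the bound on a normal density give $|v|,|v'|\lesssim1$ and $\min_j|v'_j|\gtrsim1$, except with probability $1/(6M)$.

For $H=\{x_j=t\}$ we then have $\lambda_H=(t-v_j)/v_j'$, so $|\lambda_H|\lesssim1$. For distinct parallel walls, $|\lambda_H-\lambda_{H'}|\ge1/(M|v'_j|)\gtrsim1$. For non-parallel walls, condition on a vector $v'$ with $|v'|\lesssim1$. Then $\lambda_H-\lambda_{H'}$ is normal with variance $\gtrsim1$. A union bound over at most $(sn)^2$ pairs shows that all these differences are $\gtrsim1$ in absolute value, except with probability $1/(6M)$. $\square$

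**Proof of Theorems 2 and 3** In Theorem 2, let $f$ be the indicator of $K$. Put $\eta=(\varepsilon\Delta/(2n))^{c_0}$, where $c_0$ is a large absolute constant, and put $M=1/\eta$. Run SCAN on positive examples with $d=2$ and accuracy $\eta$, taking $s=2$ for slabs and $s=1$ for halfspaces.

*The assumptions hold.* Let $x_1,\dots,x_k$ be the forms $a_i\cdot y$, standardized to mean 0 and variance 1. Complete them to a coordinate system with standard normal coordinates, independent of them and of each other. Let $\gamma$ be the law of $x$ and $\Sigma$ its covariance matrix. Then $\|\Sigma\|\le n$. The diagonal entries of $\Sigma^{-1}$ are reciprocals of conditional variances, so all its entries are at most $\Delta^{-2}$ in absolute value.

Given $f=1$, the density of $x$ is $ge^V$, where $V=-x^T\Sigma^{-1}x/2$ and $g$ is a multiple of $f$. Assumption 1 and the sign condition follow. The two ends of a slab are at least $\varepsilon$ apart, since $\Pr(K)\ge\varepsilon$.

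If a threshold exceeds $M/2$ in absolute value, replace the corresponding test by its value at $x=0$. This changes $f$ on a set of measure at most $2ne^{-M^2/8}$. The algorithm takes $M^{O(1)}$ samples, with an exponent independent of $c_0$. So for large $c_0$ the change affects the law of its input, and every error estimate, by less than $\eta$. We may therefore assume that there are no such thresholds and that $\gamma(f=1)\ge\varepsilon/2$. This gives Assumption 2.

By convexity, $Ee^{|x|/n}\le Ee^{|x_1|}\le4$. By Jensen's inequality,
$$E\big[e^{2|x|/M}\mid f=1\big]\le(8/\varepsilon)^{2n/M}\le2,$$
which is Assumption 3.

*The walls found are accurate.* If $e$ is affine with $\|e\|\le\eta$, then $Ee^2\le n\eta^2$. So $x_i-t$ and $x_i-t+e(x)$ differ in sign with probability at most
$$\gamma(|x_i-t|\le\sqrt\eta)+\gamma(|e|\ge\sqrt\eta)\le(n+1)\sqrt\eta.\tag{6}$$

*The walls missed do not matter.* We use the following isoperimetric inequality [9, 19]. Let a convex body of diameter at most $\delta$ carry a log-concave density, and let it be divided into two parts by a piecewise smooth surface. Then the mass of the lighter part is at most $\delta$ times the integral of the density over the surface.

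Let $B=[-R,R]^n$ with $R=\sqrt{8n/\varepsilon}\le M$, so that $\gamma(B)\ge1-\varepsilon/8$. The walls that were found cut $B$ into convex cells. Inside a cell, $f$ changes only across walls that were missed. There are at most $2n$ of these, each of weight less than $\eta$. The measure $\nu_H$ is the density of $\gamma$ on the part of $H$ where $f$ jumps, divided by $\gamma(f=1)\le1$. Summing over the cells $Z$ gives
$$\sum_Z\min\{\gamma(Z\cap\{f=1\}),\ \gamma(Z\cap\{f=0\})\}\le2R\sqrt n\cdot2n\eta\le\varepsilon/8.\tag{7}$$

*Theorem 2.* Let $K'\supseteq K$ be defined by the constraints whose walls were found. Then $K'\cap B$ is one of the cells, and $\gamma(K\cap B)\ge3\varepsilon/8$. By (7), $K\cap B$ is the heavier part of this cell. Hence $\gamma(K'\setminus K)\le\varepsilon/4$.

For each output hyperplane, take the side containing one fresh positive example, and let $\hat K$ be the intersection of these halfspaces. By (6), all sides are correct except with probability $4n(n+1)\sqrt\eta/\varepsilon$. In that case $\gamma(\hat K\triangle K')\le2n(n+1)\sqrt\eta$. This proves (a).

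For (b), pass to the coordinates $\Sigma^{-1/2}x$. There $W$ is, up to a constant, the standard normal log-density plus a quadratic polynomial of norm $O(n\eta)$. So $e^W$ is proportional to a normal density at total variation distance $O(n\eta)$ from $\gamma$.

*Theorem 3.* A unit of influence at least $\varepsilon$ has standardized threshold $|t|\le\sqrt{2\ln(1/\varepsilon)}\le M/4$. Given $x_i=t$, each coordinate is normal, with mean at most $|t|$ in absolute value and variance at most 1. So $x\in[-M/2,M/2]^n$ except with conditional probability $16n/M^2$, and on this box $f$ was not altered. The wall therefore has weight at least $\varepsilon/2\ge\eta$, and it is found. Together with (6) and (7), this proves the first part.

For the second part, all $k$ units are found. Draw $O((n/\varepsilon)\log(1/\varepsilon))$ fresh labelled examples. By (6), except with probability $\varepsilon/4$, each halfspace found agrees on all these examples with its unit, or on all of them with the complement of its unit. Linear programming then finds a threshold function of these halfspaces that is consistent with the examples. Such functions have VC dimension at most $k+1$. By [5], this many examples ensure that every consistent one has error at most $\varepsilon$, except with probability $\varepsilon/4$. $\square$

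**Proof of the Corollary** Condition on the $a_j$ with $j\ne i$, and choose a unit vector orthogonal to all of them. This is possible because $k\le n$. The component of $a_i$ along this vector is normal with variance $\sigma^2$. Its absolute value is therefore at least $\sigma\varepsilon/(2n)$, except with probability $\varepsilon/(2n)$. By Markov's inequality, $|a_i|\le3n/\sqrt\varepsilon$ except with probability $\varepsilon/(2n)$. So with probability at least $1-\varepsilon$, Theorem 2 applies with $\Delta=\sigma\varepsilon^{3/2}/(6n^2)$. $\square$
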